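# Short-lag closures on fixed patches have dynamic exponent 7/4 in the critical planar Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macroscopic models of large stochastic systems can be learned from short simulations of small patches, with latent variables that are averages over the patches. For the two-dimensional Ising model, such models have been found to reproduce the static critical exponents. In this work, we determine their dynamic exponent, assuming exact equilibrium data and a vanishing training lag. We prove that, at or above the critical temperature, the law of a bounded patch average, mildly blurred, satisfies a weak Poincaré inequality that linear functions nearly saturate. Consequently, on the critical $L\times L$ torus, and for any fixed encoder that includes the magnetization, the learned magnetization decorrelates in time $L^{7/4+o(1)}$. The true dynamics needs at least order $L^2$. The result holds for the learned stochastic differential equation with a suitable blur, and without blur for the exact projected jump chain. We also bound the gain from larger patches. Under the same blur condition, and with subpolynomial latent dimension, patches of side $L^\alpha$ with $\alpha<1$ cannot give a diffusion that has the correct equilibrium law, short-time noise and dynamic exponent.

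## I. Introduction

A macroscopic dynamical model should predict both the values that an observable takes and the time it needs to pass between them. Near a continuous phase transition, these two tasks involve different exponents. In the planar Ising model, the susceptibility of a critical $L\times L$ system grows like $L^{7/4}$. The relaxation time of Glauber dynamics grows like $L^z$, where $z\ge2$ is proved [1] and $z\approx2.167$ is measured [2]. The conventional theory of van Hove [3] identifies the two exponents, but in general it gives only the lower bound $z\ge7/4$ [4].

Several approaches replace the microscopic process by a Markov model for a few observables. Projected dynamics averages the microscopic jump rates over the level sets of these observables [5]. Effective dynamics does the same for drift and diffusion coefficients [6]. Learned closures add variables found by an autoencoder and fit a stochastic differential equation (SDE) to short-time increments [7]. All three discard memory, although simulations show that the critical magnetization has a power-law memory kernel [8].

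Chen, Huang, Novoselov and Li [9] made learned closures scalable. Their closure variables are averages over patches, and their training pairs come from evolving one patch at a time. From patches of side $16$, they obtained good estimates of the static Ising exponents. This raises the question of how far the approach can go: can a better encoder, a richer drift or a larger patch also recover the dynamic exponent?

The closest earlier study is by Ferreira and Toral [10]. They diagonalized the dynamics projected onto the magnetization for $L\le30$ and extrapolated an exponent near $2$. To our knowledge, the rigorous bounds leave the whole interval from $7/4$ to $z$ open. The lower end comes from the test function of Ref. [4]. The upper end holds because projection cannot decrease a spectral gap [11], and it is finite by the theorem of Lubetzky and Sly [12].

In this work, we show that for fixed patches the decorrelation exponent is $7/4$, whatever closure variables are added. The main step is a Poincaré inequality for patch averages. It has the form proposed by Kannan, Lovász and Simonovits for log-concave laws [13], but we assume no convexity. It implies that a nonlinear model with the correct equilibrium and noise is barely slower than the linear estimate built from the same variables.

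Section II defines the models and states this inequality. Section III applies it at the critical point. Notation is collected in Appendix A, and all proofs are in Appendices B and C.

## II. METHODOLOGY

We consider the Ising measure $\pi(\sigma)\propto\exp(\beta\sum_{x\sim y}\sigma_x\sigma_y+h\sum_x\sigma_x)$ on the $L\times L$ torus, with $0\le\beta\le\beta_c$ and $h\in\mathbb R$. The *critical point* is $\beta=\beta_c$, $h=0$. The total magnetization is $M=\sum_x\sigma_x$.

The torus is divided into $K=(L/\ell)^2$ patches of side $\ell\ge2$. Throughout, $L$ and $\ell$ are powers of two, and $K$ exceeds a large universal constant. The constants $c,C>0$ are universal unless stated otherwise.

### A. Closure modeling with patch averages

*Microscopic dynamics.* Let $\sigma^x$ be $\sigma$ with spin $x$ flipped, and let $\Delta_xf=f(\sigma^x)-f(\sigma)$. Glauber dynamics flips spin $x$ at rate $c_x=\pi(\sigma^x)/(\pi(\sigma)+\pi(\sigma^x))$. Its Dirichlet form is
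$$\mathcal E(f)=\tfrac12\,\mathbb E\sum_xc_x(\Delta_xf)^2 .$$
We write $\tau(m)$ for its inverse spectral gap on the critical torus of side $m$. We set $z=\limsup\log\tau(m)/\log m$, taken along powers of two.

*Encoder.* The latent state is
$$Z(\sigma)=\sum_a\phi\big(\sigma|_{a+[0,2\ell)^2}\big)\in\mathbb R^d,\qquad |\phi|\le1, \tag{1}$$
where $a$ runs over the $K$ patch corners and $\phi$ is arbitrary. The intensive variable is $Z/K$. The windows in (1) overlap. Up to normalization, they therefore cover the magnetization, the domain wall density and every closure variable of the form used in Ref. [9]. We write $\chi=\operatorname{Cov}(Z)$ and $\Lambda=d+\lceil\log L\rceil$.

*Projected chain.* The projected chain jumps from $n$ to $n'$ at rate
$$\mathbb E\Big[\sum_xc_x\mathbf 1\{Z(\sigma^x)=n'\}\,\Big|\,Z=n\Big].$$
It is reversible for the law of $Z$, with Dirichlet form $F\mapsto\mathcal E(F\circ Z)$.

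*Learned SDE.* Since $Z$ takes finitely many values, the data do not determine SDE coefficients on all of $\mathbb R^d$. We therefore give the model a finite resolution. This regularization is ours and is not part of Ref. [9].

Let $Y=Z+\xi$, where $\xi$ is independent of $\sigma$ and has the logistic density
$$\kappa(y)=\prod_i(4b)^{-1}\cosh^{-2}(y_i/2b).$$
Let $p$ be the density of $Y$. We assume
$$b\ge\Lambda^{32},\qquad b^2I\preceq\chi. \tag{R}$$
Thus the blur is wider than the contribution of one window, and at most of the order of the equilibrium spread.

Call an encoder *nondegenerate* if no nonzero linear combination of the coordinates of $Z$ is constant. A fixed nondegenerate encoder has $\chi\succeq c_\phi L^2I$ (Lemma 2). For such an encoder, (R) allows every width from a power of $\log L$ to a constant times $L$.

The likelihood of Ref. [9] is Gaussian, so its population minimizer consists of the conditional mean and covariance of the increment per unit time. We draw snapshots from $\pi$, add the same $\xi$ to both ends of each training pair, and let the lag tend to zero. The minimizer then tends to
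$$\mu_*(y)=\mathbb E\Big[\sum_xc_x\Delta_xZ\,\Big|\,Y=y\Big],\qquad \Sigma_*(y)=\mathbb E\Big[\sum_xc_x\Delta_xZ\,\Delta_xZ^{\mathsf T}\,\Big|\,Y=y\Big]. \tag{2}$$
Partial evolution with frozen surroundings has the same limit. It selects a patch with probability $1/K$, multiplies the resulting increment of $Z$ by $K$, and divides the covariance by $K$.

We call the SDE with coefficients $(\mu_*,\Sigma_*)$ the *loss minimizer*. We call the SDE with coefficients $(\mu_\circ,\Sigma_*)$, where $\mu_\circ=\nabla\cdot(p\Sigma_*)/(2p)$, the *reversible SDE*. Its invariant density is exactly $p$.

**Proposition 1.** *Assume (R), and start both SDEs from $p$. Their path laws on $[0,t]$ differ in total variation by at most $CL\sqrt{d^3t}/b^3$.*

Our upper bounds cover a larger class of models. For $1\le D\le L$, call an SDE with coefficients $(\mu,\Sigma)$ *$D$-faithful* if:

1. its coefficients are smooth and bounded, with bounded derivatives;
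2. it has an invariant probability density $\tilde p$ with $p/D\le\tilde p\le Dp$;
3. $\Sigma\succeq\Sigma_*/D$ everywhere.

Reversibility is not required. The reversible SDE is $1$-faithful.

### B. Relaxation of the learned dynamics

For a stationary Markov model with semigroup $P_t$, the *decorrelation time* is
$$t_{\rm dec}=\inf\{t:\operatorname{Var}(P_tG)\le L^{-5}\|G\|_\infty^2\text{ for all bounded }G\}.$$
We compare it with the linear estimate
$$\tau_{\rm lin}=\max_\theta\frac{\operatorname{Var}(\theta\cdot Z)}{\mathcal E(\theta\cdot Z)},$$
where the maximum is over those $\theta$ for which $\theta\cdot Z$ is not constant.

**Theorem 1.** *Let $0\le\beta\le\beta_c$ and $h\in\mathbb R$, and assume (R). Every bounded $C^1$ function $G$ satisfies*
$$\operatorname{Var}G(Y)\le\Lambda^C\,\mathbb E\big[\nabla G(Y)^{\mathsf T}\chi\,\nabla G(Y)\big]+L^{-10}\|G\|_\infty^2 .$$

**Theorem 2.** *Under the assumptions of Theorem 1, every $D$-faithful SDE has*
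$$t_{\rm dec}\le D^3\Lambda^C\tau_{\rm lin}.$$
*The reversible SDE also has $t_{\rm dec}\ge\tau_{\rm lin}/8$.*

The difficulty in Theorem 1 is that $p$ could have narrow bottlenecks at any scale between $b$ and the equilibrium spread. To exclude them, we show that $Y$ can be translated by a long vector with little change in its law. Large blocks of spins supply most of the translation. Smaller blocks correct the error, one scale at a time, and the blur absorbs what remains. The full proof is in Appendix B.

## III. RESULTS

In this section we work at the critical point. We first bound the gain from the patch size, then remove the blur, and finally compare with the true magnetization.

### A. Dependence on the patch size

**Theorem 3.** *At the critical point:*

*(a) Every encoder has $\tau_{\rm lin}\le CK^{7/8}\tau(64\ell)$.*

*(b) If $M$ is a linear function of $Z$, then $\tau_{\rm lin}\ge cL^{7/4}$.*

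*(c) For every $\ell$, some scalar encoder has $\tau_{\rm lin}\ge cK^{7/8}\ell^2$.*

Part (b) is the classical bound [4]. By part (a), a closure can capture the true slowing down up to the patch scale, but beyond that scale it grows at most with the van Hove exponent. Part (c) shows that the power of $K$ is optimal, and that one closure variable improves the prefactor in (b) by $\ell^{1/4}$.

Theorems 2 and 3(a) immediately give the following.

**Corollary 1.** *At the critical point, let $\ell=L^{\alpha+o(1)}$ with $0\le\alpha<1$. Let $d$ and $D$ be $L^{o(1)}$, and assume (R). Every $D$-faithful SDE has*
$$t_{\rm dec}\le L^{\alpha z+(1-\alpha)7/4+o(1)} .$$

Since $z\ge2$, this exponent falls short of $z$ by at least $(1-\alpha)/4$. The encoder may depend on $L$.

### B. Projected chain

For fixed patches, the upper bound needs neither the blur nor a Gaussian model of the increments.

**Theorem 4.** *At the critical point, the projected chain of every encoder (1), of any dimension, satisfies*
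$$t_{\rm dec}\le C_\ell\,L^{7/4}(\log L)^C,$$
*where $C_\ell$ depends only on $\ell$.*

This includes the encoder that records the frequency of every window pattern.

### C. Magnetization

Fix $\ell$ and a nondegenerate encoder with $Z_1$ proportional to $M$. Let $m(y)=\tanh(y_1/\sqrt{\operatorname{Var}Z_1})$. For a latent process $X_t$ started from equilibrium, define
$$\rho(t)=\frac{\mathbb E[m(X_0)m(X_t)]}{\mathbb E[m(X_0)^2]}.$$

**Corollary 2.** *In this setting, at the critical point, the following hold as $L\to\infty$.*

*(a) For the projected chain, and for the reversible SDE with any $b$ satisfying (R),*
$$\rho(t)\to1\ \text{ if }t=o(L^{7/4}),\qquad \rho(t)\to0\ \text{ if }t\ge L^{7/4}(\log L)^C .$$

*(b) For $b=L^{3/4}$ and $t\le L^2$, the same limits hold for the loss minimizer started from $p$.*

*(c) For $X_t=Z(\sigma_t)$ under Glauber dynamics, $\rho(t)\to1$ if $t=o(L^2)$.*

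At time $L^{15/8}$, for example, the model has forgotten its initial magnetization, while the true magnetization has hardly moved. Part (c) is included for comparison. It adapts the method of Refs. [1, 14], and we do not claim it as new.

## IV. DISCUSSION

This work shows that van Hove's exponent is exact for short-lag Markov closures of the critical magnetization on fixed patches. The discrepancy with the true dynamics persists with exact snapshots and exact optimization, so improved upsampling or training cannot remove it.

There is no conflict with Ref. [9]. Its theorem compares two short-lag losses, which here have the same limit (2). Its reported exponents are static, and the reversible SDE has the correct equilibrium law. The dynamic discrepancy also appears slowly. In the data of Ref. [10], the projected relaxation rate exceeds the true rate by about 4% at $L=8$ and 17% at $L=21$.

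Our results have several limitations. They are asymptotic, and the constants say nothing quantitative about patches of side $16$. They bound the decorrelation time rather than the spectral gap of the learned model, so slow modes confined to very unlikely latent states are not excluded. For growing patches we need (R). Some restriction of this kind is natural: once $\ell^2$ is a large multiple of $\log L$, the patches are typically all distinct, and the overlapping windows determine the configuration up to translation. We do not treat $\beta>\beta_c$.

A model with the correct dynamic exponent must leave our hypotheses. Possible routes include memory kernels [8], training lags that grow with $L$, and spatially resolved latent fields [15].

## Appendix A: Notation and Symbols

Distances on the torus use the maximum norm.

| Symbol | Meaning |
|---|---|
| $E_Uf$ | Conditional mean of $f$ given the spins outside $U$ |
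| $\mathcal V_U(f)$ | $\mathbb E(f-E_Uf)^2$, so that $\mathcal E(f)=\sum_x\mathcal V_{\{x\}}(f)$ |
| $\operatorname{osc}_Uf$ | Largest change in $f$ caused by changing spins in $U$ |
| $U^{+s}$ | Sites within distance $s$ of $U$ |
| Scale $r$ | A power of two with $r_0:=16\ell\le r\le L/2$ |
| $r$-cell | A square $a+\{1,\dots,r-1\}^2$ with $a\in(r/2)\mathbb Z^2$ |
| $A_r$ | $\mathbb E[(Z-E_QZ)(Z-E_QZ)^{\mathsf T}]$ for an $r$-cell $Q$ |
| $\lvert v\rvert_r$ | $(v^{\mathsf T}(A_r+I)^{-1}v)^{1/2}$ |
| $\varepsilon$ | $e^{-\Lambda^2}$ |

By translation invariance, $A_r$ does not depend on $Q$. We use the following known results.

**(I1)** Consider a ferromagnetic Ising model on a finite graph, with arbitrary fields and with any spins other than $u,v$ pinned. Then
$$\langle\sigma_u\mid\sigma_v=+\rangle-\langle\sigma_u\mid\sigma_v=-\rangle\le2\langle\sigma_u\sigma_v\rangle_0,$$
where the right side has no fields and no pinning [16].

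**(I2)** In the critical FK-Ising model, under any boundary condition, a square annulus of radii $s$ and $2s$ has no open crossing with probability at least $c$ [17].

**(I3)** At the critical point, let $f$ depend on a box of radius $r$. Its conditional mean, given the spins outside the concentric box of radius $R$, varies by at most $C(r/R)^{1/8}\|f\|_\infty$ [18, Lemma A.1]. Conditioning on the outside of two disjoint boxes gives
$$|\operatorname{Cov}(f,g)|\le C(r/R)^{1/4}\|f\|_\infty\|g\|_\infty$$
for supports of diameter at most $r$ at distance $R$. We also use $\operatorname{Var}M\ge cL^{15/4}$ [12, 17] and $\mathbb EM^4\le3(\mathbb EM^2)^2$ [19].

**(I4)** Let $\Pi=E_{\rm odd}E_{\rm even}$, where the subscripts denote the two sublattices. The detectability lemma gives $\mathcal E(\Pi g)\le16(\|g\|_2^2-\|\Pi g\|_2^2)$. See Ref. [20] or Ref. [1, Eq. (E9)].

The blur satisfies
$$\kappa(y+v)\le e^{\sqrt d|v|/b}\kappa(y),\qquad \operatorname{Var}G(\xi)\le16b^2\,\mathbb E|\nabla G(\xi)|^2. \tag{3}$$
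The second bound follows from Cheeger's inequality in one dimension and tensorization.

## Appendix B: Theoretical Analysis

The proof has five parts. We establish a mixing estimate, compare variances across scales, bound the tails of cell fluctuations, construct translations of $Y$, and deduce Theorems 1 and 2.

### 1. Mixing under pinning

Estimates like the next one are familiar without pinning [18]. Inequality (I1) makes them uniform over pinnings.

**Lemma 1.** *If $U,V,P$ are disjoint and $\operatorname{diam}U\le\lambda\operatorname{dist}(U,V)$, then*
$$C_\lambda^{-1}\le\frac{\pi(\sigma_U\mid\sigma_V,\sigma_P)}{\pi(\sigma_U\mid\sigma_P)}\le C_\lambda .$$

*Proof.* Let $w(\zeta,\eta)=\log\pi(\sigma_U=\zeta,\sigma_V=\eta\mid\sigma_P)$. Marginals inherit the FKG lattice condition [21], so $w$ is supermodular. Hence
$$H(\zeta,\eta)=w(\zeta,\eta)-w(-,\eta)-w(\zeta,-)+w(-,-)$$
increases in each argument, and $0\le H\le H(+,+)=:4\gamma$. The joint law equals $e^H$ times a product function. The ratio in the lemma therefore lies in $[e^{-8\gamma},e^{8\gamma}]$.

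Contract $U$ and $V$ to vertices $u$ and $v$. Their joint law is proportional to $\exp(\gamma\sigma_u\sigma_v+h_u\sigma_u+h_v\sigma_v)$ for some $h_u,h_v$. Adding the field $-h_u$ at $u$ and applying (I1) gives $\tanh\gamma\le\langle\sigma_u\sigma_v\rangle_0$. The right side is the FK probability that $u$ and $v$ are connected in the contracted torus. It is largest at $\beta_c$.

Let $s=\operatorname{dist}(U,V)$. If $s\le100$, all edges leaving $U$ are closed with probability at least $c_\lambda$. Otherwise, cover the sites at distance $\lfloor s/2\rfloor$ from $U$ by $C_\lambda$ boxes of radius $\lfloor s/8\rfloor$ centered at such sites. The doubled boxes avoid $U\cup V$, and every path from $U$ to $V$ crosses one of the resulting annuli. By (I2) and FKG, none is crossed with probability at least $c_\lambda$. In both cases $\tanh\gamma\le1-c_\lambda$. ∎

### 2. Comparison of scales

Part (a) below follows the block recursion of Ref. [12].

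**Lemma 2.** *Let $r\le R$ be scales.*

*(a) $\operatorname{Var}f\le(L/r)^C\max_Q\mathcal V_Q(f)$, where $Q$ ranges over $r$-cells.*

*(b) $\frac14(R/r)^2A_r\preceq A_R\preceq(R/r)^CA_r$. Moreover, $A_R\preceq\chi$ and $A_{r_0}\preceq CI$.*

*(c) For fixed $\beta,h$ and a fixed nondegenerate encoder, $\chi\succeq c_\phi L^2I$.*

*Proof.* Suppose that Lemma 1 applies to $U\setminus V$ and $V\setminus U$ with bounded $\lambda$. Condition on the spins outside $U\cup V$. Then $E_Uf$ and $E_Vf$ depend on these two separated sets, and both have mean $E_{U\cup V}f$. Their joint law is at least $c$ times the product law, so
$$\mathbb E(E_Uf-E_Vf)^2\ge c\,\mathbb E(E_Uf-E_{U\cup V}f)^2 .$$
The left side is at most $2\mathcal V_U(f)+2\mathcal V_V(f)$. Therefore
$$\mathcal V_{U\cup V}(f)\le C\big(\mathcal V_U(f)+\mathcal V_V(f)\big). \tag{4}$$

In each coordinate, merge the intervals $(0,r)$, $(r/2,3r/2)$ and $(r,2r)$ in turn. By (4), $\mathcal V_B(f)\le C\max_{Q\subset B}\mathcal V_Q(f)$ for every $2r$-cell $B$. The circle is obtained in the same way from the arcs $(0,3L/4)$ and $(L/2,5L/4)$, each a union of two intervals of length $L/2$. Iteration proves (a) and, with $f=\theta\cdot Z$, the bound $A_R\preceq(R/r)^CA_r$.

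If $R\ge2r$, an $R$-cell contains $(R/2r)^2$ cells of scale $r$ at mutual distance greater than $r$. Given all other spins, these cells are independent and $Z$ is additive over them. This proves the lower bound in (b). The last two bounds in (b) hold because conditioning reduces variance and because an $r_0$-cell meets boundedly many windows.

For (c), part (b) gives $\chi\succeq cKA_{r_0}$. For an $r_0$-cell $Q$, the function $\theta\cdot(Z-E_QZ)$ is local and does not depend on $L$. It vanishes identically only if $\theta\cdot Z$ is constant. Each local configuration has probability bounded below uniformly in $L$, so $A_{r_0}\succeq c_\phi I$. ∎

### 3. Tails of cell fluctuations

**Lemma 3.** *If $B$ is an $R$-cell with $R\le cL$, then $\mathbb P(|Z-E_BZ|_R>\Lambda^4/2)\le\varepsilon$.*

*Proof.* Fix $\theta$, and write $S=\theta\cdot Z$ and $a_r^2=\theta^{\mathsf T}A_r\theta$. The $r$-cells form four families, according to their corners modulo $r$. Let $F_k$ be the union of family $k$. Define
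$$\Pi_{r,k}=E_{F_k},\qquad T_r=\Pi_{r,1}\Pi_{r,2}\Pi_{r,3}\Pi_{r,4}.$$
Within a family, the operators $E_Q$ commute, and their product is $\Pi_{r,k}$. As a Markov kernel, $T_r$ resamples the four families in order.

*Step 1.* We claim that if $\operatorname{diam}O\le\lambda r$, then, from any initial configuration, the law on $O$ after $T_r$ is at most $C_\lambda\pi$.

Put $s=r/16$ and $O_0=\emptyset$, and let
$$O_k=\{x\in O^{+(4-k)s}:\operatorname{dist}(x,F_i^c)\ge ks\text{ for some }i\le k\}.$$
Every site is at distance at least $r/4$ from one of the grids $F_i^c$, so $O_4=O$. Suppose the bound holds on $O_{k-1}$ after $k-1$ steps. Set
$$U=O_k\cap F_k,\qquad P=O_{k-1}\setminus F_k,\qquad V=(F_k\cup O_{k-1})^c .$$
The definitions give $O_k\subset U\cup P$ and $\operatorname{dist}(U,V)\ge s$. Step $k$ keeps $\sigma_P$ and draws $\sigma_U$ from $\pi(\cdot\mid\sigma_P,\sigma_V)$. By Lemma 1, this law is at most $C_\lambda\pi(\cdot\mid\sigma_P)$. The bound therefore holds on $O_k$.

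*Step 2.* Define $S_r=T_rT_{r/2}\cdots T_{r_0}S$ and $S_{r_0/2}=S$. We claim that
$$\operatorname{osc}_US_r\le Ca_r\qquad\text{whenever }\operatorname{diam}U\le20r. \tag{5}$$
Run these resamplings with common randomness from two configurations that agree outside $U$. A family of scale $r'$ spreads disagreements by at most $r'$. The outputs $\eta,\eta'$ therefore agree outside $U^{+8r}$, which lies in a cell $B'$ of scale at most $Cr$. With $u=S-E_{B'}S$, we have
$$S(\eta)-S(\eta')=u(\eta)-u(\eta').$$
The function $T_{r/2}\cdots T_{r_0}|u|$ is nonnegative, has mean $\mathbb E|u|$, and depends on a set of diameter at most $Cr$. Step 1 and Lemma 2(b) give $\mathbb E|u(\eta)|\le C\mathbb E|u|\le Ca_r$. The same holds for $\eta'$, which proves (5).

*Step 3.* The difference $S_{r/2}-S_r$ is a sum of four terms $(I-\Pi_{r,k})g$, where $g=\Pi_{r,k+1}\cdots\Pi_{r,4}S_{r/2}$. For every $r$-cell $Q$,
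$$\operatorname{osc}_Qg\le C(a_r+|\theta|),\qquad \mathcal V_Q(g)\le Ca_r^2. \tag{6}$$
For $r>r_0$, both bounds follow from $\operatorname{osc}_Qg\le\operatorname{osc}_{Q^{+3r}}S_{r/2}$ and (5). For $r=r_0$, the first follows from $|\phi|\le1$. For the second, take a cell $B'\supset Q^{+4r}$ of scale at most $Cr$. The contribution of $E_{B'}S$ to $g$ does not depend on $\sigma_Q$. Hence $\mathcal V_Q(g)\le\mathbb E(S-E_{B'}S)^2\le Ca_r^2$.

Enumerate family $k$ as $Q_1,Q_2,\dots$. We have the orthogonal decomposition
$$(I-\Pi_{r,k})g=\sum_ig_i,\qquad g_i=E_{Q_1}\cdots E_{Q_{i-1}}(I-E_{Q_i})g. \tag{7}$$
Each $g_i$ depends only on $Q_i^{+Cr}$ and satisfies $E_{Q_i}g_i=0$. By (6), $|g_i|\le C(a_r+|\theta|)$ and $\mathbb Eg_i^2\le Ca_r^2$.

The operator $I-E_B$ annihilates all but $C(R/r)^2$ of the $g_i$. Split the remaining terms into boundedly many classes, with supports at mutual distance at least $r$ within each class. Condition on the spins in the earlier supports of its class. Then $g_i$ has mean zero and, by Lemma 1, second moment at most $Ca_r^2$. Bernstein's inequality for martingales and Lemma 2(b) give, for $q\ge2$,
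$$\|(I-E_B)(S_{r/2}-S_r)\|_q\le Cq\big((R/r)a_r+|\theta|\big)\le Cq(a_R+|\theta|).$$
Sum over $r\le R$, and bound $(I-E_B)S_R$ by (5). This yields
$$\|S-E_BS\|_q\le Cq(\log L)(a_R+|\theta|).$$

Finally, let $\theta$ run over a basis that is orthonormal for $A_R+I$. The $L^q$ norm of $|Z-E_BZ|_R$ is then at most $Cq\sqrt d\log L$. Markov's inequality with $q=\Lambda^2$ proves the lemma. ∎

### 4. Translating the latent state

We extract independent fair bits from the configuration, in the spirit of the Bernoulli part decomposition used for local limit theorems [22].

Set $J=\Lambda^{30}$ and $W=\Lambda^{12}$. Let $R$ be the largest scale with $(L/4R)^2\ge4J\Lambda$. Such a scale exists because (R) gives $K\ge b\ge\Lambda^{32}$. It satisfies $L/R\le\Lambda^{16}$.

Fix an $R$-cell $B$. For each scale $r\le R$, choose a set $\mathcal Q_r$ of $J$ cells of that scale. Using corners in $4R\mathbb Z^2$, we can keep all these cells, together with $B$, at mutual distance at least $3R$.

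Draw $\sigma\sim\pi$, and resample all these cells and $B$ to obtain $\sigma'$. Let $u_Q$ be the change in $Z$ when $\sigma_Q$ is replaced by $\sigma'_Q$. No window meets two of the cells, so these changes add.

Take independent fair bits $\omega_Q$ for $Q\in\bigcup_r\mathcal Q_r$. The configuration that uses $\sigma'_Q$ exactly when $\omega_Q=1$ has law $\pi$. We may therefore write
$$Y=Z(\sigma)+X_R,\qquad X_r=\xi+\sum_{r'\le r}\ \sum_{Q\in\mathcal Q_{r'}}\omega_Qu_Q. \tag{8}$$
Call $(\sigma,\sigma')$ *good* if $|u_B|_R\le\Lambda^4$ and, for every $r\le R$,
$$\max_{Q\in\mathcal Q_r}|u_Q|_r\le\Lambda^4,\qquad H_r:=\sum_{Q\in\mathcal Q_r}u_Qu_Q^{\mathsf T}+JI\succeq cJ(A_r+I). \tag{9}$$

**Lemma 4.** *The pair $(\sigma,\sigma')$ is good with probability at least $1-\Lambda^{32}\varepsilon$.*

*Proof.* Each $u_Q$ is the difference of two conditionally independent copies of $Z-E_QZ$. Thus $\mathbb Eu_Qu_Q^{\mathsf T}=2A_r$. By Lemma 3, each norm bound fails with probability at most $2\varepsilon$.

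Fix $\theta$ with $\theta^{\mathsf T}(A_r+I)\theta=1$. The variables
$$(\theta\cdot u_Q)^2\mathbf 1\{|u_Q|_r\le\Lambda^4\}+|\theta|^2$$
lie in $[0,2\Lambda^8]$. Since $|u_Q|\le2K$, their means are at least $1-8K^2\varepsilon\ge1/2$.

Each $u_Q$ depends only on the spins in $Q^{+2\ell}$ and on independent resampling randomness. By Lemma 1, each of these variables therefore has conditional mean at least $c$, given the previous ones. By Azuma's inequality, their average is at least $c/2$, except with probability $\exp(-c'J/\Lambda^{16})$.

This average is a quadratic form in $\theta$, bounded by $2\Lambda^8$ on the unit sphere of $A_r+I$. A union bound over a net of mesh $c''\Lambda^{-8}$, with at most $(C\Lambda^8)^d$ points, proves the matrix bound in (9). ∎

**Lemma 5.** *Condition on a good pair. If $|w|_R\le W$ and $g:\mathbb R^d\to[0,1]$ is measurable, then*
$$\mathbb Eg(X_R+w)\le C\,\mathbb Eg(X_R)+C\Lambda\varepsilon .$$

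*Proof.* We prove by induction on $j$ that, for $r=2^jr_0$, all such $g$ and all $|w|_r\le W$,
$$\mathbb Eg(X_r+w)\le e^{(j+1)/\Lambda}\big(\mathbb Eg(X_r)+2j\varepsilon\big).$$
This suffices, because $j\le2\Lambda$. For $j=0$, Lemma 2(b) gives $|w|\le CW$, and the claim follows from (3).

For $j>0$ and $Q\in\mathcal Q_r$, put $t_Q=u_Q^{\mathsf T}H_r^{-1}w$ and $v=JH_r^{-1}w$. Then
$$w=\sum_Qt_Qu_Q+v,\qquad \sum_Qt_Q^2+|v|^2/J=w^{\mathsf T}H_r^{-1}w\le CW^2/J .$$
In particular, $|v|\le CW$, $\sum|t_Q|\le CW$ and $\sum t_Q^2\le C\Lambda^{-6}$.

Independently for each $Q$, couple $\omega_Q$ to a bit $\omega'_Q$ of mean $1/2+t_Q$, so that the two differ with probability $|t_Q|$. Then
$$\sum_Q\omega_Qu_Q+w=\sum_Q\omega_Q'u_Q+v+w',\qquad w'=\sum_Q(t_Q-\omega_Q'+\omega_Q)u_Q .$$
We now remove $w'$, $v$ and the bias of the bits, in that order.

1. The terms of $w'$ are independent and centered. In the norm $|\cdot|_r$, they are bounded by $2\Lambda^4$ and have total variance at most $CW\Lambda^8$. Bernstein's inequality in Hilbert space [23] gives $|w'|_r\le C\Lambda^{11}$, except with probability $\varepsilon$. By Lemma 2(b), we then have $|w'|_{r/2}\le W$. Conditionally on the bits of scale $r$, the induction hypothesis removes $w'$.

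2. By (3), removing $v$ costs a factor at most $\exp(C\sqrt d\,W/b)\le e^{1/(2\Lambda)}$.

3. The log-likelihood ratio of the biased bits to the fair bits is at most $\sum_Q2t_Q(2\omega'_Q-1)$. This sum has mean $4\sum t_Q^2$. By Hoeffding's inequality, it is at most $C\Lambda^{-2}$, except with probability $\varepsilon$. Replacing $\omega'$ by $\omega$ thus costs a factor $e^{1/(2\Lambda)}$ and an additive $\varepsilon$.

This completes the induction. ∎

### 5. Poincaré inequality and relaxation

*Proof of Theorem 1.* Assume $\|G\|_\infty\le1$. Write $\mathcal D=\mathbb E[\nabla G(Y)^{\mathsf T}\chi\nabla G(Y)]$, and let $f(\sigma)$ be the mean of $G(Z(\sigma)+\xi)$ over $\xi$. By (3), (R) and Lemma 2(a),
$$\operatorname{Var}G(Y)\le16\mathcal D+\operatorname{Var}f\le16\mathcal D+\Lambda^C\max_B\mathcal V_B(f), \tag{10}$$
where $B$ ranges over $R$-cells. Fix $B$, use the representation (8), and write $u=u_B$. Jensen's inequality gives
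$$\mathcal V_B(f)\le\tfrac12\,\mathbb E\big(G(Y+u)-G(Y)\big)^2 .$$

Condition on a good pair. Let $N=2K$, so that $|u|\le N$, and define
$$g(y)=\min\Big\{4,\int_0^{1/N}\big(u\cdot\nabla G(y+su)\big)^2ds\Big\}.$$
By the Cauchy–Schwarz inequality and subadditivity of $\min\{4,\cdot\}$,
$$\big(G(Y+u)-G(Y)\big)^2\le\sum_{j=0}^{N-1}g(Y+ju/N).$$
Lemma 5 bounds the conditional mean of each term by $C\mathbb Eg(Y)+C\Lambda\varepsilon$. By (3),
$$\mathbb Eg(Y)\le(2/N)\,\mathbb E\big(u\cdot\nabla G(Y)\big)^2 .$$
Since $A_R+I\preceq2\chi$, we also have $(u\cdot\nabla G)^2\le2\Lambda^8\,\nabla G^{\mathsf T}\chi\nabla G$.

Averaging over good pairs, and using Lemma 4 for the rest, gives
$$\mathcal V_B(f)\le C\Lambda^8\mathcal D+CK\Lambda^{32}\varepsilon .$$
Insert this in (10). The error is at most $K\Lambda^Ce^{-\Lambda^2}\le L^{-10}$. ∎

*Proof of Theorem 2.* We first show that, for every $y$ and $\theta$,
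$$\theta^{\mathsf T}\Sigma_*(y)\theta\ge c\,\mathcal E(\theta\cdot Z). \tag{11}$$
The function $\gamma_x=c_x(\theta\cdot\Delta_xZ)^2$ depends only on $\{x\}^{+2\ell}$. Let $U=\{x\}^{+4\ell}$. Changing $\sigma_U$ moves $Z$ by at most $C$, and so changes $\kappa(y-Z)$ by a factor of at most $2$. Lemma 1 gives $E_U\gamma_x\ge c\,\mathbb E\gamma_x$. Hence
$$\mathbb E[\gamma_x\kappa(y-Z)]\ge c\,p(y)\,\mathbb E\gamma_x .$$
Summing over $x$ proves (11).

For a $D$-faithful SDE, (11) implies $\chi\preceq CD\tau_{\rm lin}\Sigma(y)$. Theorem 1 and the bounds on $\tilde p/p$ then give
$$\operatorname{Var}_{\tilde p}G\le D^3\Lambda^C\tau_{\rm lin}\,\mathbb E_{\tilde p}[\nabla G^{\mathsf T}\Sigma\nabla G]+DL^{-10}\|G\|_\infty^2 .$$
We conclude by the standard argument for weak Poincaré inequalities [24]. Let $G$ be smooth with bounded derivatives and $|G|\le1$, and put $G_t=P_tG$. Invariance of $\tilde p$ gives
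$$\frac{d}{dt}\operatorname{Var}_{\tilde p}G_t=-\mathbb E_{\tilde p}[\nabla G_t^{\mathsf T}\Sigma\nabla G_t].$$
Since $|G_t|\le1$, Grönwall's inequality yields
$$\operatorname{Var}_{\tilde p}G_t\le\exp\big(-t/(D^3\Lambda^C\tau_{\rm lin})\big)+DL^{-10}.$$
Approximation in $L^2(\tilde p)$ extends this to measurable $G$ with $|G|\le1$. The upper bound follows after increasing $C$.

For the lower bound, take $\theta$ attaining $\tau_{\rm lin}$, normalized so that $\operatorname{Var}(\theta\cdot Y)=1$. Then $|\theta|\le1/b$. Let $G$ be the function $\theta\cdot(y-\mathbb EY)$ truncated at $\pm L^2$. We have $|\theta\cdot(Z-\mathbb EZ)|\le L^2/2$ and $\mathbb E(\theta\cdot\xi)^4\le C$, so $\operatorname{Var}G\ge1/2$.

The Dirichlet form of $G$ for the reversible SDE is at most $\mathcal E(\theta\cdot Z)\le1/\tau_{\rm lin}$. By the spectral theorem, $\operatorname{Var}(P_tG)\ge1/2-2t/\tau_{\rm lin}$. For $t\le\tau_{\rm lin}/8$, this exceeds $L^{-5}\|G\|_\infty^2$. ∎

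## Appendix C: Additional Proofs

*Proof of Proposition 1.* Let $k_x(s)=\kappa(y-Z-s\Delta_xZ)$. Symmetrizing under $\sigma\mapsto\sigma^x$ and using detailed balance gives
$$p\mu_*=-\tfrac12\,\mathbb E\sum_xc_x\Delta_xZ\int_0^1k_x'(s)\,ds,\qquad p\mu_\circ=-\tfrac12\,\mathbb E\sum_xc_x\Delta_xZ\,\frac{k_x'(0)+k_x'(1)}2 .$$
Since $|\Delta_xZ|\le8$, we have $|k_x'''|\le C(\sqrt d/b)^3k_x(0)$ on $[0,1]$. The error bound for the trapezoid rule therefore gives
$$\mu_*-\mu_\circ=\mathbb E\Big[\sum_xc_x\eta_x\Delta_xZ\,\Big|\,Y=y\Big],\qquad|\eta_x|\le C(\sqrt d/b)^3 .$$
By the Cauchy–Schwarz inequality,
$$(\mu_*-\mu_\circ)^{\mathsf T}\Sigma_*^{-1}(\mu_*-\mu_\circ)\le CL^2d^3/b^6 .$$
Both SDEs have smooth bounded coefficients, because each derivative of $\kappa$ is bounded by a multiple of $\kappa$. They are uniformly elliptic by (11). Girsanov's theorem and Pinsker's inequality complete the proof. ∎

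The next lemma uses the polynomial method of Refs. [1, 14].

**Lemma 6.** *At the critical point, for each integer $1\le k\le L$, there is a function $M_k=\sum_xf_x$ with*
$$\|M-M_k\|_2^2\le CL^2k^{7/4},\qquad\mathcal E(M_k)\le CL^2k^{-1/4}.$$
*Each $f_x$ depends only on $\{x\}^{+(3k+2)}$, and the family $(f_x)$ is covariant under translations by $2\mathbb Z^2$.*

*Proof.* Let $T=\Pi^*\Pi$, with $\Pi$ as in (I4). Its spectrum lies in $[0,1]$.

If $f$ and $g$ have supports more than $3j$ apart, then $\langle f,T^jg\rangle=\langle f,g\rangle$. Indeed, each of the $3j$ factors enlarges the support of the function it acts on by at most one. It therefore acts as $E_U$ for a set $U$ that misses the support of $f$.

Let $P$ be a polynomial of degree at most $2k+1$ with $P(1)=0$. Tile the torus by rectangles with sides in $[k,2k]$. Only pairs of rectangles within distance $Ck$ contribute to $\langle M,P(T)M\rangle$. By (I3), the magnetization of each rectangle has variance at most $Ck^{15/4}$. Hence
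$$|\langle M,P(T)M\rangle|\le CL^2k^{7/4}\max_{[0,1]}|P|. \tag{12}$$

Define the polynomial $q$ of degree $k$ by
$$q(\cos^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.$$
Then $q(1)=1$. On $[0,1]$ we have $|q|\le1$ and $(1-s)q(s)^2\le k^{-2}$. Set $f_x=\Pi q(T)\sigma_x$.

The first bound follows from (12) with $P=(1-q)^2$, together with $\|M-\Pi M\|_2\le2L$. The second follows from (I4) and (12) with $P(s)=(1-s)q(s)^2$. ∎

Taking $k=\lfloor cL\rfloor$ gives $\tau(L)\ge cL^2$. This confirms $z\ge2$ for the even side lengths used here.

*Proof of Theorem 3.* (a) We use the notation of Lemma 3. By (6) and the orthogonality in (7),
$$\|S-S_{r_0}\|_2^2\le CKa_{r_0}^2 .$$
Setting the patches to all minus, one at a time, expresses $S_{r_0}$ as a constant plus a sum of $K$ differences. The $i$-th difference depends only on spins within distance $C\ell$ of patch $i$. By (5), it is bounded by $Ca_{r_0}$. Summing the covariances with (I3) gives
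$$\operatorname{Var}S\le CK^{15/8}a_{r_0}^2. \tag{13}$$

Let $Q$ be an $r_0$-cell. The box $Q^{+r_0}$ and its boundary also fit in the torus of side $64\ell$. On either torus, the law on $Q^{+2\ell}$ is a mixture over boundary conditions of this box. By Lemma 1, the two laws are comparable within a constant factor.

Let primes denote quantities on the small torus, with the same $\phi$. The functions $S-E_QS$ and $S-E_{\{x\}}S$, for $x\in Q$, depend only on $Q^{+2\ell}$ and agree on the two tori. By translation invariance,
$$a_{r_0}^2\le C\operatorname{Var}'S'\le C\tau(64\ell)\,\mathcal E'(S')\le C\tau(64\ell)\,\mathcal E(S)/K .$$
Together with (13), this proves (a).

(b) We have $\mathcal E(M)\le2L^2$ and $\operatorname{Var}M\ge cL^{15/4}$.

(c) For $\ell<16$, use $M$. Otherwise take $k=\ell/16$, and group the terms $f_x$ with $x\in a+[\ell/2,3\ell/2)^2$. This writes a multiple of $M_k$ in the form (1). Since $K$ is large, Lemma 6 gives $\operatorname{Var}M_k\ge cL^{15/4}$. Hence $\tau_{\rm lin}\ge cL^{7/4}\ell^{1/4}=cK^{7/8}\ell^2$. ∎

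*Proof of Theorem 4.* In this proof, multiplicative constants may depend on $\ell$, and we may assume that $L$ is large in terms of $\ell$.

Every encoder is a linear function of the histogram of window patterns. By the argument of Theorem 2, it suffices to prove
$$\operatorname{Var}f\le C_\ell L^{7/4}(\log L)^C\mathcal E(f)+3L^{-10} \tag{14}$$
for all functions $f$ of this histogram with $|f|\le1$.

The single-flip increments of the histogram form a finite symmetric set $\mathcal I$ that does not depend on $L$. Identify the lattice they generate with $\mathbb Z^d$. Let $Z\in\mathbb Z^d$ be the histogram minus that of the all-minus configuration. Up to a constant factor, $Z$ is a fixed nondegenerate encoder. Write $f=F(Z)$, extend $F$ by zero to $\mathbb Z^d$, and put
$$\delta=L^{-2}\mathcal E(f)+L^{-20}.$$

*Step 1.* Fix $v\in\mathcal I$. In each of $cL^2$ separated cells, some local pattern forces a site to have $\Delta_xZ=v$. This pattern has conditional probability at least $c$, given the other cells. Except with probability $e^{-cL^2}$, there are therefore at least $cL^2$ such sites. Since $c_x\ge c$,
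$$\mathbb E\big(F(Z+v)-F(Z)\big)^2\le C\delta. \tag{15}$$

*Step 2.* Apply the construction behind (8), without blur, to $cL^2$ separated $r_0$-cells. Except with probability $e^{-cL^2}$, each $v\in\mathcal I$ occurs as $u_Q$ for $n_v\ge cL^2$ cells. Conditionally on everything but the bits of these cells, $Z$ is a constant plus $\sum_vB_vv$. Here the $B_v\sim\operatorname{Bin}(n_v,1/2)$ are independent.

Any $w\in\mathbb Z^d$ with $|w|\le\sqrt L$ can be written as $\sum_vk_vv$, with integers $|k_v|\le C\sqrt L$. Within distance $L^{5/4}$ of the mean, a shift by $k_v$ changes the binomial probabilities by a factor $1+o(1)$. The remaining values have probability at most $2e^{-\sqrt L}$. For $0\le g\le1$, we obtain
$$\mathbb Eg(Z+w)\le2\,\mathbb Eg(Z)+L^{-20}.$$
Combining this with (15) along a path with steps in $\mathcal I$ gives, for $w,w'\in\mathbb Z^d$,
$$\mathbb E\big(F(Z+w)-F(Z+w')\big)^2\le C|w-w'|^2\delta\qquad\text{if }|w|,|w'|\le L^{1/4}. \tag{16}$$

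*Step 3.* Let $\psi\ge0$ be smooth and compactly supported, with $\sum_{n\in\mathbb Z^d}\psi(y-n)=1$. Set $G(y)=\sum_nF(n)\psi(y-n)$ and $b=(\log L)^{33}$. Then $|\xi|\le L^{1/4}/2$, except with probability $L^{-20}$.

Condition on $\xi$. Then $G(Y)$ is an average of the values $F(Z+w)$ with $|w-\xi|\le C$, and $\nabla G(Y)$ is a bounded combination of their differences. By (16),
$$\mathbb E\big(G(Y)-F(Z)\big)^2\le Cb^2\delta,\qquad\mathbb E|\nabla G(Y)|^2\le C\delta .$$
After rescaling by a constant, (R) holds by Lemma 2(c). Moreover, $\chi\preceq CL^{15/4}I$ by (I3). Theorem 1, applied to $G$, now gives (14). ∎

*Proof of Corollary 2.* In every case, $m(X_0)$ has mean zero by symmetry. The fourth moment bound in (I3) and the Paley–Zygmund inequality give $\mathbb Em(X_0)^2\ge c$. Independent symmetric noise preserves such a bound.

For the projected chain and the reversible SDE, the Dirichlet form of $m$ is at most $\mathcal E(M)/\operatorname{Var}M\le CL^{-7/4}$. Hence $1-\rho(t)\le CtL^{-7/4}$. Theorems 2, 3(a) and 4 give the second limit in (a).

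For (b), the width $b=L^{3/4}$ satisfies (R) for large $L$. By Proposition 1, the total variation error up to time $L^2$ is $O(L^{-1/4})$.

For (c), stationarity and Lemma 6 give
$$\|M(\sigma_t)-M(\sigma_0)\|_2\le2\|M-M_k\|_2+\sqrt{2t\,\mathcal E(M_k)}\le CLk^{7/8}\big(1+\sqrt t/k\big).$$
Take $k=1+\lfloor\sqrt t\rfloor=o(L)$. The right side is then $o(L^{15/8})$. Since $\tanh$ is Lipschitz, $\rho(t)\to1$. ∎
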